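\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lp}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\leT}{\preceq_{t}}
\newcommand{\leK}{\preceq_{k}}
\newcommand{\ff}{\mathtt{f}}
\newcommand{\tv}{\mathtt{t}}
\newcommand{\If}{\mathtt{I}_{\mathtt{f}}}
\newcommand{\KK}{\mathit{KK}}
\newcommand{\modcl}{\mathit{mod}_{cl}}

\title{A Short Proof of the Epistemic Characterization of\\ Stable Models over Bilattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Loyer and Straccia proved that an interpretation of a logic program over a bilattice is a \emph{stable model} exactly when it is the Kripke-Kleene model of the program completed with the \emph{support} of that interpretation, that is, with the falsehood that the closed world assumption can safely supply.

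We give a short, self-contained proof of their theorem, for all infinitarily interlaced bilattices with negation. It replaces the comparison of transfinite sequences by four applications of the Knaster-Tarski theorem, and it uses neither distributivity nor a representation theorem. It also shows more: the two operators whose fixed-points are being compared take the same value at every model of Clark's completion that contains its own support.
\end{abstract}

%-----------------------------------
\section{Introduction}
%-----------------------------------

\emph{Stable models}~\cite{GL88} give meaning to a logic program with negation by a test in two stages. The negative literals are frozen at their values in a candidate interpretation, and the candidate is then compared with the least model of what remains. Przymusinski~\cite{Prz90} carried the test over to three truth values, where the least informative stable model is the \emph{well-founded} one~\cite{VRS91}. Fitting~\cite{Fit93} carried it over to \emph{bilattices}~\cite{Gin88}, whose elements are ordered both by truth and by knowledge. In his formulation the stable models are the fixed-points of an operator $\Psi'$, defined as a least fixed-point in the \emph{truth} order. The weaker \emph{Kripke-Kleene} semantics~\cite{Fit85} freezes nothing, and is a least fixed-point in the \emph{knowledge} order.

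For classical programs, stable models can also be described through unfounded sets (see Sacc\`a and Zaniolo~\cite{SZ90} and Leone, Rullo and Scarcello~\cite{LRS97}). Loyer and Straccia~\cite{LS06} extended the greatest unfounded set to bilattices, under the name of \emph{support}, $s(I)$. Their main theorem says that $I$ is a stable model of a program $\lp$ iff
\[
I=\KK(\lp\oplus s(I)),
\]
where the right-hand side is the Kripke-Kleene model of $\lp$ with $s(I)$ added to its rule bodies. They obtain $s(I)$, $\Psi'(I)$ and the right-hand side as limits of three transfinite sequences, which they compare in both orders. This takes six lemmas on bilattices, followed by an appendix with eight further lemmas and six inductions. We know of no shorter proof in the literature. The closest later work is by Kettmann, Heyninck and Strass~\cite{KHS25}. For fuzzy programs, they relate the support to the stable operator of approximation fixpoint theory~\cite{DMT00}, and deduce, again by following iterations, that the corresponding well-founded models agree.

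The aim of this paper is to prove the theorem of Loyer and Straccia without comparing any sequences. We rely on the familiar principle of fixed-point induction~\cite{Tar55,Par69}: to bound a least or greatest fixed-point, it is enough to exhibit one element satisfying one inequality. Four such elements, and three elementary facts about bilattices, give
\[
\begin{array}{ll}
s(I)=\If\otimes\Psi'(I) & \text{if $I$ is a model of Clark's completion,}\\[2pt]
\KK(\lp\oplus s(I))=\Psi'(I) & \text{if, moreover, $I$ contains $s(I)$.}
\end{array}
\]
Here $\If\otimes X$ is the falsehood contained in $X$. The theorem follows at once, because a fixed-point of either side of the second equation meets both conditions. We assume that the bilattice is infinitarily interlaced and has a negation, as in~\cite{LS06}. The distributive laws assumed there are not needed, once the support is added to the ground program with one rule per atom. The only result used without proof is the Knaster-Tarski theorem.

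Section~\ref{s.prelim} fixes the setting, Section~\ref{s.main} contains the proof and its consequence for the well-founded semantics, and Section~\ref{s.concl} concludes.

%-----------------------------------
\section{Preliminaries}\label{s.prelim}
%-----------------------------------

\subsection{Lattices}

\begin{theorem}[Knaster-Tarski~\cite{Tar55}]\label{t.kt}
A monotone operator $g$ on a complete lattice $\langle L,\preceq\rangle$ has a least fixed-point, which lies below every $x$ with $g(x)\preceq x$. It also has a greatest fixed-point, which lies above every $x$ with $x\preceq g(x)$.
\end{theorem}

\subsection{Bilattices}

A \emph{bilattice} is a set $\B$ with two complete lattice orders. The \emph{truth order} $\leT$ has meet $\wedge$, join $\vee$, bottom $\ff$ and top $\tv$. The \emph{knowledge order} $\leK$ has meet $\otimes$, join $\oplus$, bottom $\bot$ and top $\top$. Throughout the paper, $\B$ is \emph{infinitarily interlaced}: each of the four operations, applied to a finite or an infinite family, is monotone under both orders. It also has a \emph{negation} $\neg$, an involution that reverses $\leT$ and preserves $\leK$. The basic example is $\mathcal{FOUR}=\{\ff,\tv,\bot,\top\}$.

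The elements $z\leK\ff$ can be thought of as pure falsehood. The following facts about them are close relatives of the interlacing lemmas of~\cite{Fit93,LS06}.

\begin{lemma}\label{l.bil}
Let $x,y,z\in\B$.
\begin{enumerate}
\item If $z\leK\ff$, then $y\oplus z\leT y$.
\item If $z\leK\ff$, $z\leK y$ and $x\leT y$, then $z\leK x$.
\item If $x\leT y$, then $x\leK y\oplus(\ff\otimes x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $z=z\otimes\ff\leT z\otimes\bot=\bot$, so $y\oplus z\leT y\oplus\bot=y$.

2. We have $z=z\otimes\ff\leT z\otimes x\leT z\otimes y=z$, so $z\otimes x=z$.

3. Let $w=\ff\otimes x$. Then $w\leK x$ and $w\leT x\otimes x=x$. Hence
$y\oplus w\leT y\oplus x=y\oplus x\oplus w\leT y\oplus y\oplus w=y\oplus w$,
so $x\leK y\oplus x=y\oplus w$.
\end{proof}

\subsection{Logic programs, interpretations and completions}

We use the language of~\cite{Fit93,LS06}. \emph{Formulae} are built from literals and elements of $\B$ with $\wedge,\vee,\otimes,\oplus,\exists,\forall$. A \emph{logic program} $\lp$ is a finite set of rules $A\leftarrow\varphi$, where $A$ is an atom and $\varphi$ is a formula whose free variables occur in $A$. The ground program $\lp^*$ has exactly one rule $A\leftarrow\varphi_A$ for each ground atom $A$. Its body $\varphi_A$ is the possibly infinite disjunction of the bodies of the ground instances with head $A$, and is $\ff$ if there are none.

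An \emph{interpretation} maps ground atoms to $\B$. It extends to closed formulae through the operations of $\B$, with $\exists$ and $\forall$ read as $\bigvee$ and $\bigwedge$ over the ground terms. Under the pointwise orders, interpretations form an infinitarily interlaced bilattice, so Lemma~\ref{l.bil} applies to them. Its $\leT$-bottom is the constant interpretation $\If$ with value $\ff$.

An interpretation $I$ is a \emph{cl-model} of $\lp$ (a model of Clark's completion) if $I(A)=I(\varphi_A)$ for all $A$. We write $\modcl(\lp)$ for the set of cl-models. Given an interpretation $J$, the \emph{$k$-completion} $\lp\oplus J$ is the ground program with the rules $A\leftarrow\varphi_A\oplus J(A)$.\footnote{One may instead attach $J(A)$ to each ground instance before the bodies are merged. For the distributive bilattices of~\cite{LS06} and for $J\leK\If$, the only case needed, the bodies take the same values: $\bigvee_i(x_i\oplus c)=(\bigvee_i x_i)\oplus c$ for non-empty families, and $\ff\oplus c=\ff$ for $c\leK\ff$.}

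\subsection{Semantics of logic programs}

From now on $\lp$ is fixed, and we omit it from subscripts. For interpretations $X$ and $Y$, let $\Psi(X,Y)(A)$ be the value of $\varphi_A$ when each positive literal $C$ is read as $X(C)$ and each negative literal $\neg C$ as $\neg Y(C)$. Put $\Phi(X)=\Psi(X,X)$, so that the cl-models are the fixed-points of $\Phi$.

\begin{lemma}[\cite{Fit93}]\label{l.mono}
Under $\leK$, the operator $\Psi$ is monotone in both arguments, and hence $\Phi$ is monotone. Under $\leT$, the operator $\Psi$ is monotone in the first argument and antitone in the second.
\end{lemma}

\begin{proof}
The values of literals and constants depend on $(X,Y)$ in this way, and every operation used to build a body from them is monotone under both orders.
\end{proof}

\begin{definition}[Kripke-Kleene and stable models~\cite{Fit85,Fit93}]
The \emph{Kripke-Kleene model} $\KK(\lp)$ is the $\leK$-least cl-model of $\lp$. For an interpretation $I$, let $\Psi'(I)$ be the $\leT$-least fixed-point of $X\mapsto\Psi(X,I)$. A \emph{stable model} is a fixed-point of $\Psi'$, and the \emph{well-founded model} is the $\leK$-least stable model.
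\end{definition}

The cl-models of $\lp\oplus J$ are the fixed-points of the $\leK$-monotone operator $X\mapsto\Phi(X)\oplus J$. Thus $\KK(\lp\oplus J)$ is the $\leK$-least fixed-point of this operator.

%-----------------------------------
\section{Stable models from the support}\label{s.main}
%-----------------------------------

There are three steps. (i) We recall the support and the notions built on it. (ii) We compare the operators $\Psi'$ and $\KK(\lp\oplus s(\cdot))$; this is the only substantial step. (iii) We read off the characterization of stable models.

\subsection{Support}

The definitions and the two lemmas of this subsection come from~\cite{LS06}. We include the proofs so that nothing has to be taken from there.

\begin{definition}[support, supported model]
An interpretation $J$ is \emph{safe} for $I$ if $J\leK\If$ and $J\leK\Phi(I\oplus J)$. The \emph{support} $s(I)$ is the $\leK$-greatest interpretation that is safe for $I$. A \emph{supported model} is a cl-model $I$ with $s(I)\leK I$.
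\end{definition}

The support exists by Theorem~\ref{t.kt}, since $J$ is safe iff $J\leK\If\otimes\Phi(I\oplus J)$, and the right-hand side is $\leK$-monotone in $J$.

\begin{lemma}\label{l.supp}
$I$ is a supported model iff $I=\Phi(I)\oplus s(I)$.
\end{lemma}

\begin{proof}
A supported model clearly satisfies the equation. Conversely, the equation gives $s(I)\leK I$. By safety $s(I)\leK\Phi(I\oplus s(I))=\Phi(I)$, so the equation reduces to $I=\Phi(I)$.
\end{proof}

\begin{definition}[operator $\Phi'$]
$\Phi'(I)$ is the limit of the $\leK$-non-decreasing sequence given by $J_0=s(I)$ and $J_{\alpha+1}=\Phi(J_\alpha)\oplus J_\alpha$, with $\leK$-joins at limit ordinals.
\end{definition}

\begin{lemma}\label{l.iter}
$\Phi'(I)=\KK(\lp\oplus s(I))$ for every interpretation $I$.
\end{lemma}

\begin{proof}
Let $K=\KK(\lp\oplus s(I))$. As $s(I)\leK K$ and $\Phi(K)\leK K$, induction gives $J_\alpha\leK K$ for all $\alpha$. The limit $J$ satisfies $\Phi(J)\oplus s(I)\leK J$, so $K\leK J$ by Theorem~\ref{t.kt}.
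\end{proof}

\subsection{Comparison of the two operators}

Given an interpretation $I$, we abbreviate
\[
S=s(I),\qquad M=\Psi'(I),\qquad K=\KK(\lp\oplus S).
\]
By the definitions and Theorem~\ref{t.kt}, the following hold for every $X$.
\begin{align}
&S\text{ is safe for }I, && \text{and if $X$ is safe for $I$, then } X\leK S;\tag{S}\label{S}\\
&M=\Psi(M,I), && \text{and if }\Psi(X,I)\leT X,\text{ then } M\leT X;\tag{M}\label{M}\\
&K=\Phi(K)\oplus S, && \text{and if }\Phi(X)\oplus S\leK X,\text{ then } K\leK X.\tag{K}\label{K}
\end{align}
The proof below takes for $X$, in turn, $\If\otimes M$, $I\oplus S$, $M$ and $K$.

\begin{theorem}[comparison]\label{t.comp}
Let $I$ be a cl-model of $\lp$. Then
\begin{enumerate}
\item $S=\If\otimes M$;
\item if $S\leK I$, then $K=M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Psi(I,I)=I$, we have $M\leT I$ by~\eqref{M}. For the same reason, Lemma~\ref{l.mono} shows that
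\begin{equation}\label{star}
X\leT I\quad\text{implies}\quad\Psi(X,I)\leT I\ \text{ and }\ \Psi(X,I)\leT\Phi(X).\tag{$*$}
\end{equation}

\emph{Point 1.} Let $N=\If\otimes M$. Lemma~\ref{l.bil}(3) gives $M\leK I\oplus N$, so
\[
N\leK M=\Psi(M,I)\leK\Phi(I\oplus N).
\]
Thus $N$ is safe for $I$, and $N\leK S$ by~\eqref{S}.

Now let $X=I\oplus S$. Then $X\leT I$ by Lemma~\ref{l.bil}(1), and $S\leK\Phi(X)$ by safety. From~\eqref{star} and Lemma~\ref{l.bil}(2) we get $S\leK\Psi(X,I)$, and then, by~\eqref{star} again,
\[
\Psi(X,I)=\Psi(X,I)\oplus S\leT I\oplus S=X.
\]
So $M\leT X$ by~\eqref{M}. As $S\leK X$, Lemma~\ref{l.bil}(2) yields $S\leK M$. Hence $S\leK N$, and $S=N$.

\emph{Point 2.} We saw that $M\leK I\oplus S$, and now $I\oplus S=I$. Therefore
\[
\Phi(M)\oplus S\leK\Psi(M,I)\oplus S=M\oplus S=M,
\]
and $K\leK M$ by~\eqref{K}. Since $S=\If\otimes M\leT M$, it follows that
\[
K=K\oplus S\leT K\oplus M=M\leT I.
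\]
So~\eqref{star} applies to $K$. From $S\leK I$ and Lemma~\ref{l.bil}(2) we get $S\leK\Psi(K,I)$, and then
\[
\Psi(K,I)=\Psi(K,I)\oplus S\leT\Phi(K)\oplus S=K.
\]
By~\eqref{M}, $M\leT K$. Hence $K=M$.
\end{proof}

The inequality $S\leK M$ for cl-models is proved by transfinite induction in the appendix of~\cite{LS06}. For fuzzy programs, the equation of Point~1 appears in interval notation as Lemma~3 of~\cite{KHS25}. It is stated there for arbitrary $I$, but the second program below shows that some hypothesis on $I$ is required.

\begin{example}
We work over $\mathcal{FOUR}$ and write $I$ as the pair $(I(p),I(q))$. The program $\{p\leftarrow p,\ q\leftarrow\neg p\}$ has four cl-models.
\[
\begin{array}{cccccc}\hline\hline
I & S & M & K & \text{supported} & \text{stable}\\ \hline
(\bot,\bot) & (\ff,\bot) & (\ff,\bot) & (\ff,\tv) & & \\
(\tv,\ff) & (\ff,\ff) & (\ff,\ff) & (\ff,\top) & & \\
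(\top,\top) & (\ff,\ff) & (\ff,\top) & (\ff,\top) & \bullet & \\
(\ff,\tv) & (\ff,\bot) & (\ff,\tv) & (\ff,\tv) & \bullet & \bullet\\ \hline\hline
\end{array}
\]
Point~1 holds in every row. The first two rows show that the hypothesis of Point~2 cannot be omitted, and the third that the operators agree at a model that is not stable.

For the program $\{p\leftarrow\tv,\ q\leftarrow p\}$, the interpretation $I=(\ff,\bot)$ is not a cl-model. Here $S=(\bot,\ff)$, whereas $M=(\tv,\tv)$ and $\If\otimes M=(\bot,\bot)$.
\end{example}

\subsection{Stable and well-founded models}

\begin{theorem}[stable model characterization, Loyer and Straccia~\cite{LS06}]\label{t.main}
Let $\lp$ be a logic program over an infinitarily interlaced bilattice with negation. For every interpretation $I$, the following are equivalent:
\begin{enumerate}
\item $I$ is a stable model of $\lp$;
\item $I$ is deductively closed under support $k$-completion, that is,\\ $I=\min_{\leK}\modcl(\lp\oplus s(I))$;
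\item $I=\Phi'(I)$;
\item $I=\KK(\lp\oplus s(I))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Points 2, 3 and 4 all say that $I=K$, by the definition of $\KK$ and Lemma~\ref{l.iter}. Point 1 says that $I=M$.

If $I=M$, then $I=\Psi(I,I)$ is a cl-model, and $S=\If\otimes I\leK I$ by Theorem~\ref{t.comp}(1). If $I=K$, then $I=\Phi(I)\oplus S$, and Lemma~\ref{l.supp} applies. In both cases $I$ is a supported model, so $K=M$ by Theorem~\ref{t.comp}(2).
\end{proof}

The accompanying description of the well-founded model, for which~\cite{LS06} relies on the report~\cite{LS03}, follows in a few more lines.

\begin{corollary}\label{c.wf}
Under the assumptions of Theorem~\ref{t.main}, the well-founded model exists. It is the $\leK$-least supported model and the $\leK$-least fixed-point of $\Phi'$.
\end{corollary}

\begin{proof}
An interpretation that is safe for $I$ is safe for every $I'$ with $I\leK I'$. So $s$ is $\leK$-monotone, and so is $X\mapsto\Phi(X)\oplus s(X)$. Let $W$ be the $\leK$-least fixed-point of the latter operator. By Lemma~\ref{l.supp}, $W$ is the $\leK$-least supported model.

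Put $K=\KK(\lp\oplus s(W))$. Then $K\leK W$ by~\eqref{K}, so $\Phi(K)\oplus s(K)\leK\Phi(K)\oplus s(W)=K$, and $W\leK K$ by Theorem~\ref{t.kt}. Thus $W=K$, and $W$ is stable by Theorem~\ref{t.main}. That theorem and its proof also show that the stable models are the fixed-points of $\Phi'$ and are all supported, so $W$ is the $\leK$-least of them.
\end{proof}

%-----------------------------------
\section{Conclusions}\label{s.concl}
%-----------------------------------

The characterization of Loyer and Straccia comes down to two identities:
\begin{enumerate}
\item at a cl-model $I$, the support is the falsehood contained in $\Psi'(I)$;
\item at a supported model $I$, the Kripke-Kleene model of $\lp\oplus s(I)$ is $\Psi'(I)$ itself.
\end{enumerate}
Each takes two applications of the Knaster-Tarski theorem. Ordinals enter only in Lemma~\ref{l.iter}, because $\Phi'$ is defined by an iteration.

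The syntax of programs was used only to obtain Lemma~\ref{l.mono}. The proofs therefore apply to any binary operator $\Psi$ with those monotonicity properties on an infinitarily interlaced bilattice, provided that $\KK(\lp\oplus J)$ is read as the $\leK$-least fixed-point of $X\mapsto\Psi(X,X)\oplus J$.

\begin{thebibliography}{99}

\bibitem{DMT00}
M.~Denecker, V.~W. Marek, and M.~Truszczy\'nski.
Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning.
In J.~Minker, editor, \emph{Logic-Based Artificial Intelligence}, pages 127--144. Kluwer, 2000.

\bibitem{Fit85}
M.~Fitting.
A Kripke-Kleene semantics for logic programs.
\emph{Journal of Logic Programming}, 2:295--312, 1985.

\bibitem{Fit93}
M.~Fitting.
The family of stable models.
\emph{Journal of Logic Programming}, 17:197--225, 1993.

\bibitem{GL88}
M.~Gelfond and V.~Lifschitz.
The stable model semantics for logic programming.
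In \emph{Proc.\ of the 5th International Conference on Logic Programming}, pages 1070--1080. MIT Press, 1988.

\bibitem{Gin88}
M.~L. Ginsberg.
Multivalued logics: a uniform approach to reasoning in artificial intelligence.
\emph{Computational Intelligence}, 4:265--316, 1988.

\bibitem{KHS25}
P.~Kettmann, J.~Heyninck, and H.~Strass.
Approximation fixpoint theory as a unifying framework for fuzzy logic programming semantics (extended version).
arXiv:2507.11961, 2025.

\bibitem{LRS97}
N.~Leone, P.~Rullo, and F.~Scarcello.
Disjunctive stable models: unfounded sets, fixpoint semantics, and computation.
\emph{Information and Computation}, 135(2):69--112, 1997.

\bibitem{LS03}
Y.~Loyer and U.~Straccia.
The well-founded semantics of logic programs over bilattices: an alternative characterisation.
Technical Report ISTI-2003-TR-05, ISTI-CNR, Pisa, 2003.

\bibitem{LS06}
Y.~Loyer and U.~Straccia.
Epistemic foundation of stable model semantics.
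\emph{Theory and Practice of Logic Programming}, 6(4):355--393, 2006. arXiv:cs/0403002.

\bibitem{Par69}
D.~Park.
Fixpoint induction and proofs of program properties.
In \emph{Machine Intelligence 5}, pages 59--78. Edinburgh University Press, 1969.

\bibitem{Prz90}
T.~C. Przymusinski.
The well-founded semantics coincides with the three-valued stable semantics.
\emph{Fundamenta Informaticae}, 13(4):445--463, 1990.

\bibitem{SZ90}
D.~Sacc\`a and C.~Zaniolo.
Stable models and non-determinism in logic programs with negation.
In \emph{Proc.\ of the 9th ACM Symposium on Principles of Database Systems}, pages 205--217, 1990.

\bibitem{Tar55}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5:285--309, 1955.

\bibitem{VRS91}
A.~Van Gelder, K.~A. Ross, and J.~S. Schlipf.
The well-founded semantics for general logic programs.
\emph{Journal of the ACM}, 38(3):620--650, 1991.

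\end{thebibliography}

\end{document}
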